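# Orbit width and adaptation over arbitrary families of symmetric linear estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal S$ be any compact family of symmetric $p\times p$ matrices with uniformly bounded norms, used to estimate the mean $\eta$ in a linear model of rank $p$ with i.i.d. errors. Its *orbit width* $G$ is the largest Gaussian width of a set $\{Sx:S\in\mathcal S\}$ with $|x|\le1$. For errors with finite variance, loss, risk and estimated risk merge, uniformly over $\mathcal S$ and over $|\eta|^2=O(p)$, if and only if $G=o(p^{1/2})$. Here the variance is known or consistently estimated. Minimizing estimated risk then attains the oracle risk in every subfamily. Conversely, suppose that the eigenvalues lie in $[0,1]$, the errors have a finite fourth moment, and the condition fails. Then there are finite subfamilies in which no selection rule based on the least squares fit attains the oracle risk. For normal errors and eigenvalues bounded away from 0 and 1, the minimax excess risk of selection in the hardest subfamily has exact order $G/p^{1/2}$, provided that $G^2/\log p$ and the fixed bound on the signal-to-noise ratio are large enough. The matrices need not commute or be projections.

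*MSC:* Primary 62G08; secondary 62C20, 62G20

*Keywords:* Estimated risk; Gaussian width; Minimax selection; Linear smoother; Penalized least squares; Linear model

## 1. Introduction

Suppose that an $n\times1$ vector of observations has the form
$$y=\eta+e,\tag{1.1}$$
where $\eta$ lies in the column space of a known $n\times p$ matrix $X$ of rank $p$. The errors $e_i$ are i.i.d. with mean zero and variance $\sigma^2$. Put $U=X(X'X)^{-1/2}$. A family $\mathcal S$ of symmetric $p\times p$ matrices generates the candidate estimators
$$\hat\eta(S)=USU'y,\qquad S\in\mathcal S,\tag{1.2}$$
which are judged by the loss $p^{-1}|\hat\eta(S)-\eta|^2$. We write $|\cdot|$ for the Euclidean norm and $\rho$ for the operator norm. Limits are taken as $p\to\infty$, with $n\ge p$ arbitrary. Dependence on $p$ is usually suppressed.

Beran (2007) proved two theorems about such families when the errors have a finite fourth moment. First, loss and estimated risk approach risk uniformly over $\mathcal S$. Second, the candidate that minimizes estimated risk is asymptotically as good as the best candidate. He required that $\mathcal S$ have fixed finite cardinality, or be the image of a cube of fixed dimension under a map with uniformly bounded derivatives. His argument applies equally to each subfamily of $\mathcal S$.

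We determine exactly which families have these properties. Let $g$ denote a standard normal vector, and let $W(Y)=E\sup_{u\in Y}g'u$ be the Gaussian width of a bounded set $Y$. Call $\mathcal Sx=\{Sx:S\in\mathcal S\}$ the *orbit* of $x$, and define the *orbit width*
$$G=G(\mathcal S)=\sup_{|x|\le1}W(\mathcal Sx).\tag{1.3}$$
The following families extend Beran's three examples beyond his assumptions.

**Example 1.** *Running weighted means of growing span.* Extend $x\in R^p$ by reflection, so that $x_{1-i}=x_i$ and $x_{p+i}=x_{p+1-i}$, and let $(R_jx)_i=(x_{i-j}+x_{i+j})/2$. For $1\le k<p$, take all matrices $\sum_{j=0}^kt_jR_j$ with $t_j\ge0$, $\sum t_j=1$ and $t_0\ge1/2$.

**Example 2.** *Penalized least squares with many penalties.* Let $\mathcal V$ be a compact set of positive semi-definite matrices with norms at most a constant $\Lambda$. Take $\mathcal S=\{(I+V)^{-1}:V\in\mathcal V\}$. The number of penalty weights that describe $\mathcal V$ may exceed $p$.

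**Example 3.** *A continuum of submodels.* For $p\ge2$, take $\mathcal S=\{I-uu':|u|=1\}$. These are the least squares fits under one linear constraint.

Our results, all for $|\eta|^2=O(p)$, are as follows.

- For families of bounded norm and errors with finite variance, Beran's uniform convergence holds if and only if $G=o(p^{1/2})$. For normal errors its exact order is $(1+G)/p^{1/2}$ (Theorem 1).
- With a consistent variance estimator, this condition gives adaptation in every subfamily (Theorem 2).
- For eigenvalues in $[0,1]$ and any error law with a finite fourth moment, the condition is also necessary for adaptation in every subfamily, whatever rule is used to select a candidate from the least squares fit (Theorem 3).
- For normal errors and eigenvalues bounded away from 0 and 1, no selection rule improves on the order $G/p^{1/2}$ in all subfamilies, once $G^2/\log p$ and the signal bound are large enough (Theorem 4).

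Earlier work gives sufficient conditions. Li (1987) treated discrete families and Kneip (1994) ordered smoothers. Beran and Dümbgen (1998) treated diagonal matrices under a uniform entropy condition. Their covering numbers are the diagonal case of the orbit entropy used below. Oracle inequalities for selection or aggregation are in Bellec (2018) and Cauchois et al. (2021) for finite families, Bellec and Yang (2020) for unions of ordered families, and Peng (2026) for convex hulls of finite families. Ghosh et al. (2025) bound the error of tuning by unbiased risk estimation in the normal model through Rademacher complexities. The minimax lower bounds of Bellec (2018) and Peng (2026) are proved by constructing a difficult collection of estimators.

The converses in this paper apply to a family given in advance. In that respect Theorem 3 resembles the characterization of uniform Glivenko–Cantelli classes by Dudley et al. (1991). There is an added difficulty here. The candidates are computed from the data used to select among them, so a selection rule can exploit the noise and may even beat the oracle. We show that every family of large width contains a subfamily in which the oracle's advantage is the greater one.

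## 2. Adaptive estimators and orbit width

Let $z=U'y$, $\xi=U'\eta$ and $w=U'e$. Then $z=\xi+w$ and $|\xi|=|\eta|$. Throughout, $A$ stands for $I-S$. The loss, the risk, and the estimated risk of Mallows (1973) are
$$\begin{gathered}L(S)=p^{-1}|Sz-\xi|^2,\qquad r(S)=p^{-1}[|A\xi|^2+\sigma^2\operatorname{tr}S^2],\\ \hat r(S)=p^{-1}[|Az|^2+\hat\sigma^2(2\operatorname{tr}S-p)].\end{gathered}\tag{2.1}$$
Write $\check r$ for $\hat r$ with $\hat\sigma^2=\sigma^2$. For $a>0$, define
$$\Delta(a)=\sup_{|\eta|^2\le ap}E\Big[\sup_{\mathcal S}|L-r|+\sup_{\mathcal S}|\check r-r|\Big],\qquad d_p(a)=\sup_{|\eta|^2\le ap}E|\hat\sigma^2-\sigma^2|.\tag{2.2}$$
The *orbit entropy* $H(\epsilon)$ is the logarithm of the largest number of points with mutual distances greater than $\epsilon$ in a single orbit $\mathcal Sx$, $|x|\le1$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

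The theorems draw on four assumptions.

**A1.** $\mathcal S$ is a nonempty compact set of symmetric matrices with $\rho(S)\le B$, where $B\ge1$ does not depend on $p$.

**A2.** The errors are i.i.d. with mean zero and variance $0<\sigma^2<\infty$. Their law does not depend on $p$.

**A3.** $d_p(a)\to0$ for every $a>0$. The choice $\hat\sigma^2=\sigma^2$ is allowed.

**A4.** Every $S\in\mathcal S$ has its eigenvalues in $[0,1]$, and $Ee_1^4<\infty$.

Assumption A4 is the setting in which Beran (2007) poses the problem. Let $\tau(M)=\sigma^{-1}E^{1/2}[e_1^2;|e_1|>M\sigma]$.

**Theorem 1.** *Assume A1 and A2, and let $a>0$.*

(a) *For every $M\ge1$,*
$$\Delta(a)\le CB^2(\sigma^2+\sigma\sqrt a)\left[\frac{M(1+G)}{\sqrt p}+\tau(M)\right].\tag{2.3}$$

(b) *For normal errors,*
$$c\,\frac{\sigma^2+\sigma\sqrt a\,G}{\sqrt p}\le\Delta(a)\le CB^2(\sigma^2+\sigma\sqrt a)\frac{1+G}{\sqrt p}.\tag{2.4}$$

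(c) *For any error law satisfying A2, $\Delta(a)\to0$ if and only if $G=o(\sqrt p)$.*

Because $\sup_{\mathcal S}|\hat r-\check r|\le3B|\hat\sigma^2-\sigma^2|$, part (c) also holds with $\hat r$ in place of $\check r$ under A3.

**Theorem 2.** *Assume A1 and A2. Let $\mathcal T\subset\mathcal S$ be nonempty and compact, let $\hat S$ be a measurable minimizer of $\hat r$ over $\mathcal T$, and let $r^*=\min_{\mathcal T}r$. Then*
$$\sup_{|\eta|^2\le ap}E\big[|L(\hat S)-r^*|+|\hat r(\hat S)-r^*|\big]\le3\Delta(a)+9Bd_p(a).\tag{2.5}$$
*The bound tends to zero if A3 holds and $G=o(\sqrt p)$.*

These results contain Theorems 1 and 2 of Beran (2007). Indeed, if $\mathcal S=\{S(t):t\in[0,1]^k\}$ and the partial derivatives have norm at most $D$, then $H(\epsilon)\le k\log(1+kD/\epsilon)$. Proposition 1 below gives $G=O(1)$, as it does for a family of fixed cardinality.

To state the converse, define a *selection rule* for a finite family $\mathcal T$ to be a possibly randomized function $\hat S$ of $z$ with values in $\mathcal T$. The rule may depend on $a$ and on the true error law. When $n=p$, or when the errors are normal, this covers all rules based on $y$, by sufficiency. Put
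$$\mathcal R(a)=\sup_{\mathcal T}\ \inf_{\hat S}\ \sup_{|\eta|^2\le ap}\Big[EL(\hat S)-\min_{\mathcal T}r\Big],\tag{2.6}$$
where $\mathcal T$ ranges over the nonempty finite subsets of $\mathcal S$. Singletons show that $\mathcal R(a)\ge0$.

**Theorem 3.** *Under A1, A2 and A4, the following are equivalent.*

(i) $G=o(\sqrt p)$.

(ii) *$H(\epsilon)=o(p)$ for every $\epsilon>0$.*

(iii) *$\Delta(a)\to0$ for some, or equivalently every, $a>0$.*

(iv) *The left side of (2.5) tends to zero for every $a>0$, every sequence of nonempty compact subfamilies, and every $\hat\sigma^2$ satisfying A3.*

(v) *$\mathcal R(a)\to0$ for every $a>0$.*

*If these statements fail, there are positive constants $c_0,C_0$, not depending on $a$, such that*
$$\limsup_{p\to\infty}\mathcal R(a)\ge c_0\sqrt a-C_0\qquad\text{for all }a>0.\tag{2.7}$$

Thus, if each subfamily admits some adaptive selection rule, then minimizing estimated risk is adaptive in all of them. Whether this happens depends neither on $U$ nor on which error law satisfying A2 and A4 is in force. The next theorem gives the rate.

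**Theorem 4.** *Assume A1 and normal errors. Suppose that every $S\in\mathcal S$ has its eigenvalues in $[\delta,1-\delta]$, where $0<\delta<1/2$. There are constants $c_\delta,C_\delta$ such that, if $G^2\ge C_\delta\log(2p)$ and $C_\delta\le a/\sigma^2\le p$, then*
$$c_\delta\,\sigma\sqrt a\,\frac G{\sqrt p}\le\mathcal R(a)\le C\sigma\sqrt a\,\frac G{\sqrt p}.\tag{2.8}$$
*Minimizing $\check r$ achieves the upper bound.*

When $n\ge2p$, the least squares variance estimator has $d_p(a)\le\sigma^2\sqrt{2/p}$ under normality. By (2.5), the rate (2.8) is then attained without knowledge of $\sigma^2$.

## 3. Case studies

The calculations in this section use the properties of width collected at the start of Section 4.

### 3.1. Running weighted means

Each $R_j$ in Example 1 is symmetric and stochastic. The family is the convex hull of the matrices $(I+R_j)/2$, $0\le j\le k$, so $G\le\sqrt{2\log(k+1)}$.

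Let $x$ be the first coordinate vector. For $j\ge1$, the vector $R_jx$ equals $1/2$ in positions $j$ and $j+1$ and vanishes elsewhere. The points $R_0x,\dots,R_kx$ are therefore at least $2^{-1/2}$ apart. Sudakov's inequality gives
$$G\asymp\sqrt{\log(k+1)}.\tag{3.1}$$
Adaptation over all weights and all spans succeeds under A2 and A3. For normal errors, the exact order of uniform convergence is $[\log(k+1)/p]^{1/2}$.

### 3.2. Multiply penalized least squares

In Example 2, Proposition 1(c) shows that $G(\mathcal S)$ and $G(\mathcal V)$ agree up to factors depending only on $\Lambda$. The criterion can therefore be checked on the penalties themselves. For instance, let $\mathcal V=\{\sum_{i\le k}t_iV_i:t_i\ge0,\ \sum t_i\le\Lambda\}$ with $\rho(V_i)\le1$. Then $G(\mathcal S)\le C_\Lambda\sqrt{\log(k+1)}$, and $k=e^{o(p)}$ penalties are allowed.

Next consider a roughness penalty whose weight varies with location, a discrete relative of the adaptive splines in Kim and Huo (2014). Let $X=I_p$, let $D$ be the first difference matrix, and for an integer $1\le\nu<p$ take
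$$\mathcal V=\Big\{D'\operatorname{diag}(t)D:\ t\in[0,1]^{p-1},\ \sum_i|t_{i+1}-t_i|\le\nu\Big\}.\tag{3.2}$$
We show that $G(\mathcal S)\asymp\sqrt\nu$.

Each $t$ is a difference of two monotone sequences with values in $[0,1+\nu]$. Monotone functions into $[0,1]$ have $L_2(Q)$ entropy at most $C/\epsilon$ for every probability measure $Q$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Take $Q\{i\}=x_i^2$ for a unit vector $x$. This shows that the matrices $\operatorname{diag}(t)$ have orbit entropy at most $C\nu/\epsilon$. Proposition 1(a) and $\rho(D)\le2$ give $G(\mathcal V)\le C\sqrt\nu$.

For the lower bound, split the indices into $\nu$ consecutive blocks $J_l$, each of length at least $p/(4\nu)$. Let $t$ equal 0 or 1 on each block, and take $x_i=(-1)^i/\sqrt p$. The vectors $u_l=D'\operatorname{diag}(1_{J_l})Dx$ have $|u_l|\ge\nu^{-1/2}$. Hence $W(\mathcal Vx)\ge\sum_lE(g'u_l)_+\ge c\sqrt\nu$.

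The statements of Theorem 3 thus hold for (3.2) exactly when $\nu=o(p)$. If a fixed positive multiple of $I$ is added to each penalty, the eigenvalue condition of Theorem 4 holds as well.

### 3.3. Discussion

Example 3 explains the form of Theorem 3. The orbit of a unit vector is a sphere of radius $1/2$, so $G=E|g|/2$ and the criterion fails. Yet minimizing $\hat r$ over the whole family picks $u\perp z$ and returns the least squares estimator. That estimator has risk $\sigma^2$, while every candidate has risk at least $\sigma^2(1-1/p)$. So the converse would be false without subfamilies. It would also be false if arbitrary estimators replaced selection rules in (2.6).

Theorem 4 needs a restriction on the eigenvalues. The family $\{I-\epsilon uu':|u|=1\}$ has $G\asymp\epsilon\sqrt p$, but any two of its members have risks within $a\epsilon^2$ of each other. For $\epsilon=p^{-1/4}$ and fixed $a$, the lower bound in (2.8) fails.

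For a particular subfamily or a particular mean, the localized inequalities cited in the Introduction can give smaller remainders than (2.5). We have not determined whether the fourth moment is needed in Theorem 3, or whether Theorem 4 needs the eigenvalues to stay away from zero.

## 4. Proofs

By rescaling, take $\sigma=1$. For a family $\mathcal K$ of matrices, write $\rho(\mathcal K)=\sup_{K\in\mathcal K}\rho(K)$ and $\mathcal KY=\{Ku:K\in\mathcal K,\ u\in Y\}$.

We use several standard facts (Ledoux and Talagrand, 1991; Boucheron et al., 2013). Width is unchanged by translation, reflection, or passage to the convex hull, and it is additive over Minkowski sums. It does not increase under a 1-Lipschitz map (Sudakov–Fernique). Any $m$ points at mutual distances at least $\epsilon$ have width at least $c\epsilon\sqrt{\log m}$ (Sudakov). If $Y_1,\dots,Y_m$ lie within distance $R$ of the origin, Gaussian concentration gives
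$$\begin{aligned}W\Big(\bigcup_lY_l\Big)&\le\max_lW(Y_l)+R\sqrt{2\log m},\\ E\min_l\sup_{u\in Y_l}g'u&\ge\min_lW(Y_l)-R\sqrt{2\log m}.\end{aligned}\tag{4.1}$$

**Proposition 1.**

(a) *For any bounded family $\mathcal S$ and $\epsilon>0$,*
$$c\epsilon\sqrt{H(\epsilon)}\le G\le\epsilon\sqrt p+\rho(\mathcal S)\sqrt{2H(\epsilon)},\qquad G\le C\int_0^{2\rho(\mathcal S)}\sqrt{H(t)}\,dt.$$

(b) *If $\mathcal K$ is bounded and $Y$ lies within distance $R$ of the origin, then*
$$W(\mathcal KY)\le C[\rho(\mathcal K)W(Y)+R\,G(\mathcal K)].$$

(c) *In Example 2, $c_\Lambda G(\mathcal V)\le G(\mathcal S)\le C_\Lambda G(\mathcal V)$.*

**Proof.** Part (a) follows from Sudakov's inequality, from (4.1) applied to a maximal separated subset of an orbit, and from Dudley's entropy bound.

Part (b) is the linear case of the chain rule of Maurer (2016). That rule states that, for a finite set $Y\ni u_0$ and a finite class $\mathcal F$ of maps with Lipschitz constants at most $\ell$,
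$$W(\mathcal F(Y))\le C\ell\,W(Y)+C\operatorname{diam}(Y)\sup_{u\ne u^*}\frac{W(\{f(u)-f(u^*):f\in\mathcal F\})}{|u-u^*|}+W(\mathcal F(u_0)).$$
Bounded sets are handled by finite approximation.

For (c), let $\mathcal K$ be a family of contractions and put $G_m=G(\{K^m:K\in\mathcal K\})$. By (b), $G_m\le C(G_{\lfloor m/2\rfloor}+G_{\lceil m/2\rceil})$ for $m\ge2$. Hence $G_m\le m^CG_1$. With $\pi=\Lambda/(1+\Lambda)$ and $S=(I+V)^{-1}$,
$$S=(1-\pi)\sum_{m\ge0}\pi^m(I-V/\Lambda)^m,\qquad V=\sum_{m\ge1}\pi^m[(I-S)/\pi]^m.$$
Both $I-V/\Lambda$ and $(I-S)/\pi$ are contractions. Subadditivity of $G$ completes the proof. □

**Proposition 2.** *Assume A2. Let $\mathcal K$ be a bounded family of symmetric $p\times p$ matrices and let $M\ge1$. Put $\bar G=G(\mathcal K)+\rho(\mathcal K)$ and $D=M\bar G+\rho(\mathcal K)\tau(M)\sqrt p$. Then, for every $x$,*
$$E\sup_{\mathcal K}|w'Kx|\le CD|x|,\qquad E\sup_{\mathcal K}|w'Kw-\operatorname{tr}K|\le CD\sqrt p.\tag{4.2}$$
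*For normal errors, one may take $D=\bar G$.*

**Proof.** Centering at one member of $\mathcal K$ gives $E\sup|g'Kx|\le2\bar G|x|$. If $g^*$ is an independent copy of $g$, then $g+g^*$ and $g-g^*$ are independent. By Jensen's inequality,
$$E\sup|g'Kg-\operatorname{tr}K|\le E\sup|(g+g^*)'K(g-g^*)|\le4\bar G\sqrt p.$$
This settles the normal case.

In general we use truncation, symmetrization and decoupling. Let $\bar e_i$ be $e_i1\{|e_i|\le M\}$ minus its mean, and let $s^2\le1$ be its variance. Let $\varepsilon$ be a vector of independent random signs, and let $\circ$ denote the componentwise product. By the contraction principle and the comparison of signs with normal variables,
$$E\sup|(\varepsilon\circ h)'UKx|\le CM\bar G|x|\qquad\text{whenever }\max_i|h_i|\le2M.\tag{4.3}$$
By symmetrization, the same bound holds with $\bar e_J$ in place of $\varepsilon\circ h$. Here $\bar e_J$ is $\bar e$ with the coordinates outside an arbitrary set $J$ replaced by zero.

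Put $\tilde K=UKU'$. For a uniformly random subset $J$,
$$\sum_{i\ne j}\tilde K_{ij}\bar e_i\bar e_j=4E_J\,\bar e_J'\tilde K\bar e_{J^c}.$$
Condition on $J$ and $\bar e_{J^c}$, and use $E|U'\bar e_{J^c}|\le\sqrt p$. The expected supremum of the absolute value of this sum is then at most $CM\bar G\sqrt p$.

For the diagonal terms, symmetrization bounds $E\sup|\sum\tilde K_{ii}(\bar e_i^2-s^2)|$ by $2E\sup|\sum\varepsilon_i\tilde K_{ii}\bar e_i^2|$. With a further independent sign vector $\varepsilon^*$,
$$\sum_i\varepsilon_i\tilde K_{ii}\bar e_i^2=E_{\varepsilon^*}\,(\varepsilon\circ\varepsilon^*\circ\bar e)'\tilde K(\varepsilon^*\circ\bar e).$$
The vector $\varepsilon\circ\varepsilon^*$ is independent of $(\varepsilon^*,\bar e)$, so (4.3) again gives the bound $CM\bar G\sqrt p$.

Finally, $\bar w=U'\bar e$ satisfies $E|w-\bar w|^2\le p\tau^2(M)$, and $1-s^2\le2\tau(M)$. Replacing $\bar w$ by $w$ and $s^2$ by 1 therefore costs at most $\rho(\mathcal K)\tau(M)\sqrt p\,|x|$ in the linear bound and $4\rho(\mathcal K)\tau(M)p$ in the quadratic bound. □

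### 4.1. Uniform consistency

**Proof of Theorem 1.** From (2.1),
$$\begin{aligned}p(L-r)&=-2w'AS\xi+w'S^2w-\operatorname{tr}S^2,\\ p(\check r-r)&=2w'A^2\xi+w'A^2w-\operatorname{tr}A^2.\end{aligned}\tag{4.4}$$
The families $\{AS\}$, $\{S^2\}$ and $\{A^2\}$ consist of symmetric matrices of norm at most $4B^2$. By Proposition 1(b), their orbit widths are at most $CBG$. Proposition 2 gives both upper bounds.

By (4.4), $p(\check r-L)$ equals $2w'A\xi$ plus terms free of $\xi$. Comparing $\xi=\sqrt{ap}\,x$ with its negative gives
$$\Delta(a)\ge2\sqrt{a/p}\;E\sup_{\mathcal S}|w'Ax|,\qquad|x|\le1.\tag{4.5}$$
For normal errors it follows that $\Delta(a)\ge2\sqrt{a/p}\,G$.

Still with normal errors, take $\xi=0$ and add the two lines of (4.4) for a fixed $S$. The sum is distributed as $\sum q_i(g_i^2-1)$ with all $q_i\ge1/2$. Its variance is at least $p/2$, and its fourth moment is at most 15 times its squared variance. Hölder's inequality gives $\Delta(a)\ge c/\sqrt p$. This proves (b).

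Sufficiency in (c) follows from (a), since $\tau(M)\to0$. For necessity, symmetrization and Jensen's inequality give
$$E|e_1|\;E\sup|\varepsilon'UAx|\le2E\sup|w'Ax|.$$
Let $\tau_0$ be the function $\tau$ for the normal law. Truncating a normal vector at $M$ and applying the contraction principle gives
$$W(\mathcal Sx)\le M\,E\sup|\varepsilon'UAx|+2B\tau_0(M)\sqrt p.$$
Together with (4.5), these yield
$$\frac G{\sqrt p}\le\frac{M\Delta(a)}{\sqrt a\,E|e_1|}+2B\tau_0(M).$$
Let $p\to\infty$ and then $M\to\infty$. □

**Proof of Theorem 2.** Put $Z=\sup_{\mathcal S}|\hat r-r|$. Then $|\hat r(\hat S)-r^*|\le Z$ and $0\le r(\hat S)-r^*\le2Z$. The quantity in brackets in (2.5) is therefore at most $3Z+\sup_{\mathcal S}|L-r|$. Now use $|\hat r-\check r|\le3B|\hat\sigma^2-1|$. □

### 4.2. A Bayes bound for selection rules

From here on, the members of $\mathcal S$ have eigenvalues in $[0,1]$. For $v\ge1$, put $\theta=1/(1+v)$ and
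$$\Gamma(v)=\sup_{\mathcal T,x}\Big[\sqrt v\,W(\{A^2x:S\in\mathcal T\})-\sqrt{1+v}\,W(\{(A^2-\theta A)x:S\in\mathcal T\})\Big].\tag{4.6}$$
The supremum is over nonempty finite $\mathcal T\subset\mathcal S$ and $|x|\le1$. Under a normal prior with variance $v$ centered far out along $x$, the first term measures what the oracle gains by choosing $S$. The second measures what a selection rule can gain.

To handle nonnormal errors, let $Y=e_1+\sqrt v\,g_1$ with $g_1$ independent of $e_1$. Let $\chi(v)$ be the $L_2$ norm of $E[e_1|Y]-\theta Y$. Part (a) below is a form of the small signal-to-noise expansion of the Bayes risk (cf. Guo et al., 2005).

**Proposition 3.**

(a) *For normal errors, $\chi(v)=0$. If $Ee_1^4<\infty$, then $\chi(v)=o(v^{-1/2})$ as $v\to\infty$.*

(b) *$Y$ can be coupled with a $N(0,1+v)$ variable at $L_2$ distance at most $2\chi(v)$.*

**Proof.** The normal case of (a) is immediate. In general, $\chi^2(v)=E(E[e_1|Y])^2-\theta$. Put $t=v^{-1/2}$ and $\bar e=e_11\{|e_1|\le1/t\}$. Then $E(e_1-\bar e)^2=o(t^2)$ and $E\bar e=O(t^3)$.

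The density of $tY$ with respect to $N(0,1)$, at the point $u$, is $E\exp(te_1u-t^2e_1^2/2)$. By Jensen's inequality it is at least $\exp(-t^2/2)$. Let $\bar e^*$ be an independent copy of $\bar e$. Bayes' formula and integration over $u$ give
$$E(E[\bar e|Y])^2\le\exp(t^2/2)\,E[\bar e\bar e^*\exp(t^2\bar e\bar e^*)]\le t^2+O(t^4).$$
The last step uses $|\exp(s)-1-s|\le s^2$ for $|s|\le1$. Hence $E(E[e_1|Y])^2\le t^2+o(t^2)$. Since $\theta=t^2+O(t^4)$, part (a) follows.

For (b), let $f$ be the Lebesgue density of $Y$. Tweedie's formula $E[e_1|Y]=Y+v(f'/f)(Y)$ gives
$$E\big[(f'/f)(Y)+Y/(1+v)\big]^2=\chi^2(v)/v^2.$$
This is the Fisher information of $Y$ relative to $N(0,1+v)$. By the logarithmic Sobolev inequality (Gross, 1975), the relative entropy is at most $(1+v)/2$ times this quantity. By Talagrand (1996), the squared quadratic Wasserstein distance is at most $2(1+v)$ times the relative entropy. The distance is therefore at most $(1+v)\chi(v)/v\le2\chi(v)$. □

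**Proposition 4.** *Let $v\ge1$, $b>0$ and $a=(b+2\sqrt v)^2$. Then*
$$\mathcal R(a)\ge\frac{2b}{\sqrt p}\Big[\Gamma(v)-\sqrt{6v\log p}\Big]-6b\chi(v)-CvQ-\frac{C(b^2+v)}p,\tag{4.7}$$
*where $Q=1$. For normal errors, one may take $Q=(1+G)/\sqrt p$.*

**Proof.** Fix $\mathcal T$ and $x$ as in (4.6). Write $\alpha_S=A^2x$ and $\beta_S=Ax$. Divide $\mathcal T$ into at most $p^3$ cells, on each of which $|Ax|^2$, $p^{-1}\operatorname{tr}A^2$ and $p^{-1}\operatorname{tr}S^2$ vary by at most $1/p$. By (4.1), restriction to a suitable cell reduces $W(\{\alpha_S\})$ by at most $\sqrt{6\log p}$. It does not increase $W(\{\alpha_S-\theta\beta_S\})$. Replace $\mathcal T$ by this cell. Then
$$m(S)=b^2|Ax|^2+p^{-1}(v\operatorname{tr}A^2+\operatorname{tr}S^2)$$
varies by at most $(b^2+v+1)/p$ over $\mathcal T$.

Let $\tilde g$ be standard normal in $R^n$ and independent of $e$. Put $g=U'\tilde g$ and use the prior $\xi=b\sqrt p\,x+\sqrt v\,g$. With $\tilde u=e+\sqrt v\,\tilde g$ and $u=U'\tilde u$, we have $z=b\sqrt p\,x+u$. Expanding (2.1) gives
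$$\begin{aligned}L(S)&=m(S)+2bp^{-1/2}(\alpha_S'u-\beta_S'w)+q_1(S),\\ r(S)&=m(S)+2bp^{-1/2}\sqrt v\,\alpha_S'g+q_2(S),\end{aligned}\tag{4.8}$$
where
$$pq_1=|\sqrt vAg-Sw|^2-v\operatorname{tr}A^2-\operatorname{tr}S^2,\qquad pq_2=v(|Ag|^2-\operatorname{tr}A^2).$$
We have $E\max_{\mathcal T}|q_i|\le CvQ$. For $Q=1$ this holds because $A$ and $S$ are contractions. For normal errors, apply Proposition 2 to $\{A^2\}$ and $\{S^2\}$, and to $\{AS\}$ conditionally on $g$.

The coordinates of $\zeta=E[e|\tilde u]-\theta\tilde u$ are i.i.d. with mean zero and variance $\chi^2(v)$. Thus $E[w|\tilde u]=\theta u+U'\zeta$ and $E|U'\zeta|\le\chi(v)\sqrt p$. Any selection rule $\hat S$ is a function of $\tilde u$ and of independent randomization. Therefore
$$\begin{aligned}E(\alpha_{\hat S}'u-\beta_{\hat S}'w)&\ge E\min_{\mathcal T}(\alpha_S-\theta\beta_S)'u-\chi(v)\sqrt p\\ &\ge-\sqrt{1+v}\,W(\{\alpha_S-\theta\beta_S\})-3\chi(v)\sqrt p.\end{aligned}\tag{4.9}$$
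For the second line, apply Proposition 3(b) independently to each coordinate of $\tilde u$. The coupling errors are i.i.d. and centered, so their image under $U'$ has expected norm at most $2\chi(v)\sqrt p$. Also $|\alpha_S-\theta\beta_S|\le1$.

Since $E\min_{\mathcal T}\alpha_S'g=-W(\{\alpha_S\})$, relations (4.8) and (4.9) bound the Bayes excess risk from below by an expression of the form (4.7), with the bracket of (4.6) in place of $\Gamma(v)$.

It remains to restrict the prior. On $|g|\le2\sqrt p$ we have $|\xi|^2\le ap$. The excess risk at any $\xi$ is at most $2(1+|\xi|^2/p)$. Because $\operatorname{Var}(|g|^2/p)=2/p$, the event $|g|>2\sqrt p$ contributes at most $C(b^2+v)/p$. Using $\mathcal R(a)\ge0$ and taking the supremum over the original $\mathcal T$ and $x$ proves (4.7). □

### 4.3. Necessity of the width condition

We must show that large orbit entropy forces $\Gamma(v)$ to be large. The first step extracts nearly equidistant points. It rests on the fact that a cap of a ball fits inside a smaller ball, a device also used in data-dependent hashing (Andoni and Razenshteyn, 2015).

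**Proposition 5.** *For each $\kappa\in(0,1)$ there are $\gamma>0$ and $m_0\ge2$ with the following property. Let $u_1,\dots,u_m$, $m\ge m_0$, lie in a Euclidean unit ball centered at the origin, with repetitions allowed. Then there are an index set $J$ with $|J|\ge m^\gamma$, a point $o$ in the convex hull of the $u_j$, and $s\in[0,1]$, such that $h_j=u_j-o$ satisfies*
$$s-\kappa\le|h_j|^2\le s,\qquad|h_i'h_j|\le\kappa,\qquad|o'h_j|\le\kappa\tag{4.10}$$
*for all distinct $i,j\in J$. In particular, $2s-4\kappa\le|u_i-u_j|^2\le2s+2\kappa$.*

**Proof.** We may assume that $q=\kappa^{-2}$ is an integer. For $0\le l\le q$, let $n_l$ be the largest number of the points in a closed ball of squared radius $l/q$. Put $n_{-1}=1$. Since $n_q=m$, some $l$ has $n_l\ge m^{1/(q+1)}n_{l-1}$.

Set $s=l/q$ and keep the $n_l$ points of an extremal ball. Projecting its center $o$ onto the convex hull of the points does not increase any distance to them, so we may take $o$ in that hull. If $l=0$, the retained points coincide and we are done.

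Otherwise, let $|h|\le1$. The points with $h_j'h\ge\kappa$ satisfy $|h_j-\kappa h|^2\le s-1/q$, so there are at most $n_{l-1}$ of them. Discard the points with $|h_j|^2\le s-1/q$ or $|o'h_j|\ge\kappa$. This removes at most $3n_{l-1}$ points. Then repeatedly select a remaining index $i$ and remove it together with all $j$ for which $|h_i'h_j|\ge\kappa$. Each round removes at most $3n_{l-1}$ points. At least $m^{1/(q+1)}/3-1$ indices are selected, so $\gamma=1/(q+2)$ works for large $m$. □

**Proposition 6.** *For each $\epsilon\in(0,1)$ there are $c_\epsilon,C_\epsilon$ such that, if $H(\epsilon)\ge C_\epsilon$ and $v\ge C_\epsilon$, then $\Gamma(v)\ge c_\epsilon\sqrt{H(\epsilon)/v}$.*

**Proof.** Choose $|x_0|\le1$ and $m=e^{H(\epsilon)}$ members $S_j$ whose values at $x_0$ are more than $\epsilon$ apart. The matrices $K_j=2A_j-I$ are contractions. Set
$$k=\lceil4/\epsilon^2\rceil,\qquad d=\epsilon^2/(2k),\qquad\kappa=d/24.$$
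For $l=0,\dots,k$ in turn, apply Proposition 5 to the points $K_jx_l$, using only the indices retained so far. Call the resulting center $x_{l+1}$ and the squared radius $s_l$, and write $K_jx_l=x_{l+1}+h_{lj}$. These steps, and one more below, are possible when $H(\epsilon)$ is large enough.

The initial separation gives $2s_0+2\kappa\ge4\epsilon^2$, so $s_0\ge\epsilon^2$. By (4.10),
$$|x_l|^2\ge|K_jx_l|^2\ge|x_{l+1}|^2+s_l-3\kappa.$$
Summing gives $\sum_{l=0}^ks_l\le1+3(k+1)\kappa\le2$. Thus some $s_l$ is at most $\epsilon^2/2$. Consequently there is an $l<k$ with $s_l-s_{l+1}\ge d$. Fix this $l$ and put $x=x_l$. Then
$$K_j^2x=x_{l+2}+h_{l+1,j}+K_jh_{lj},\qquad|K_j^2x-x_{l+2}|^2\le2(s_l+s_{l+1})\le4s_l-2d.$$
Apply Proposition 5 once more, to the points $(K_j^2x-x_{l+2})/\sqrt{4s_l-2d}$. At least $m^{\gamma^{k+2}}$ indices remain, and any two of them satisfy
$$|(K_i^2-K_j^2)x|^2\le8s_l-4d+8\kappa,\qquad4|(K_i-K_j)x|^2\ge8s_l-16\kappa.\tag{4.11}$$

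For such a pair, write $\alpha=(A_i^2-A_j^2)x$ and $\beta=(A_i-A_j)x$. Both have norm at most 1. Since $(K_i-K_j)x=2\beta$ and $(K_i^2-K_j^2)x=4(\alpha-\beta)$, (4.11) gives
$$|\beta|^2-|\beta-\alpha|^2\ge\lambda:=3d/16.$$
In particular, $|\alpha|\ge\lambda/2$. For $v\ge2/\lambda$,
$$v|\alpha|^2-(1+v)|\alpha-\theta\beta|^2=(1-\theta)|\beta|^2-|\beta-\alpha|^2\ge\frac\lambda2\ge\frac\lambda2|\alpha|^2.$$
The Sudakov–Fernique inequality, applied to the remaining indices, now gives
$$\Gamma(v)\ge\Big(\sqrt v-\sqrt{v-\lambda/2}\Big)W(\{A_j^2x\})\ge\frac\lambda{4\sqrt v}\,W(\{A_j^2x\}).$$
By Sudakov's inequality, the last width is at least $c\lambda[\gamma^{k+2}H(\epsilon)]^{1/2}$. □

**Proof of Theorem 3.** Statements (i), (ii) and (iii) are equivalent by Proposition 1(a) and Theorem 1(c). Theorem 2 shows that they imply (iv). Taking $\hat\sigma^2=\sigma^2$, with subfamilies that nearly attain the supremum in (2.6), shows that (iv) implies (v).

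Suppose that (ii) fails. Orbits have diameter at most 1, so $\limsup H(\epsilon)/p>0$ for some $\epsilon\in(0,1)$. By Proposition 6, there is $c_1>0$ such that, along a subsequence, $\Gamma(v)\ge c_1\sqrt{p/v}$ for all $v\ge C_\epsilon$. Use Proposition 3(a) to fix such a $v$ with $6\chi(v)\le c_1/\sqrt v$. For $a>4v$, Proposition 4 gives
$$\limsup_{p\to\infty}\mathcal R(a)\ge c_1(\sqrt a-2\sqrt v)/\sqrt v-Cv.$$
For $a\le4v$ this inequality is trivial. Hence (2.7) holds and (v) fails. □

### 4.4. The exact rate

Proposition 6 uses one scale of an orbit, whereas $G$ may receive contributions from many scales. To combine them we need Proposition 1(b) with leading constant arbitrarily close to 1. We obtain this on a subset that retains a fixed fraction of the width.

The tool is the following consequence of the partitioning theorem and the generic chaining bound in Talagrand (2021, Theorem 2.9.1). Let $Y\subset R^p$ be finite, and let $F\ge0$ be a function on its subsets that increases under inclusion. Fix an integer $q\ge8$ and $c_*>0$. Suppose that
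$$F\Big(\bigcup_{l\le m}Z_l\Big)\ge\min_lF(Z_l)+c_*t\sqrt{\log m}\tag{4.12}$$
whenever $m\ge2$, $t>0$, and the nonempty sets $Z_l\subset Y$ lie in balls of radius $2t/q$ whose centers have mutual distances in $[t,2qt]$. Then
$$W(Y)\le C_{q,c_*}[F(Y)+\operatorname{diam}Y].\tag{4.13}$$

**Proposition 7.** *Let $0<\varrho<1$ and $\rho(\mathcal K)\le\varrho$. Every nonempty finite set $Y$ within distance $R$ of the origin has a nonempty subset $T$ such that*
$$W(T)-W(\mathcal KT)\ge c_\varrho W(Y)-C_\varrho R\,[1+G(\mathcal K)].\tag{4.14}$$

**Proof.** Put $\kappa=(1-\varrho)/8$ and $q=\lceil16/\kappa\rceil$. Choose $C_1>0$, depending on $\kappa$, so that
$$E\max_{l\le j}g_l\ge(1-\kappa)\sqrt{2\log j}-C_1\qquad\text{for all }j\ge1.$$
Set $N=12q(3+C_1)$. Call $f\ge0$ *attainable in* $Z\subset Y$ if there are a nonempty $T\subset Z$ and a point $o$ in the convex hull of $Z$ such that
$$\begin{aligned}W(T)&\ge(1-4\kappa)f-N\operatorname{diam}Z,\\ W(\mathcal K(T-o))&\le\varrho f+2G(\mathcal K)\operatorname{diam}Z.\end{aligned}\tag{4.15}$$
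For nonempty $Z$, the attainable values form a compact set that contains zero. Let $F(Z)$ be the largest $f$ such that all of $[0,f]$ is attainable, and put $F(\emptyset)=0$. Then $F$ increases under inclusion. We verify (4.12).

Let $Z=\bigcup Z_l$, $D=\operatorname{diam}Z$ and $f_0=\min F(Z_l)$. Pick $u_l\in Z_l$. These points are at least $t/2$ apart, and
$$t/2\le D\le3qt,\qquad\operatorname{diam}Z_l\le\kappa t/4\le D/2.$$
A pair $(T,o)$ that attains $f$ in $Z_1$ attains every value of $[f,f+ND/2]$ in $Z$. Hence $F(Z)\ge f_0+t/4$. With $c_*$ small, this proves (4.12) for $m$ below any fixed threshold.

For larger $m$, apply Proposition 5 with precision $\kappa/(288q^2)$ to the points $(u_l-u_1)/(3qt)$. After rescaling, we obtain $m^*\ge m^\gamma$ indices, a point $o$ in the convex hull of $Z$, and a radius $d\le3qt$ with $|u_l-o|\le d$. Separation forces $d\ge t/4$. It follows that, for distinct retained indices,
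$$|u_l-u_{l'}|\ge\sqrt2(1-\kappa)d,\qquad\operatorname{diam}Z_l\le\kappa d.\tag{4.16}$$

Fix $0\le f\le f_0$ and $1\le j\le m^*$, and put $\ell_j=(1+\kappa)d\sqrt{2\log j}$. For $j$ of the retained indices, choose $(T_l,o_l)$ attaining $f$ in $Z_l$. Let $T=\bigcup T_l$. The set $\mathcal K(T_l-o)$ is contained in $\mathcal K(T_l-o_l)+\mathcal K(o_l-o)$, so its width is at most $\varrho f+2DG(\mathcal K)$. It lies within distance $\varrho(1+\kappa)d$ of the origin. By (4.1),
$$W(\mathcal K(T-o))\le\varrho(f+\ell_j)+2DG(\mathcal K).$$
In the other direction, (4.16), the Sudakov–Fernique inequality and (4.1) give
$$\begin{aligned}W(T)&\ge E\max_lg'u_l+E\min_l\max_{u\in T_l}g'(u-u_l)\\ &\ge(1-3\kappa)d\sqrt{2\log j}-C_1d+\min_lW(T_l)\\ &\ge(1-4\kappa)(f+\ell_j)-C_1d-ND/2.\end{aligned}$$
Since $(3+C_1)d\le ND/2$, every value in $[f+\ell_j,f+\ell_j+3d]$ is attainable in $Z$. Now $\ell_1=0$ and $\ell_{j+1}-\ell_j\le3d$. As $f$ and $j$ vary, these intervals therefore cover $[0,f_0+\ell_{m^*}]$. Because $\ell_{m^*}\ge(t/4)\sqrt{2\gamma\log m}$, (4.12) holds with $c_*$ depending only on $\varrho$.

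Finally, let $(T,o)$ attain $F(Y)$ in $Y$. Since $|o|\le R$, we have $W(\mathcal KT)\le W(\mathcal K(T-o))+RG(\mathcal K)$. Hence
$$W(T)-W(\mathcal KT)\ge4\kappa F(Y)-2NR-5RG(\mathcal K).$$
Inequality (4.13) completes the proof. □

**Proposition 8.** *Suppose that the eigenvalues lie in $[\delta,1-\delta]$, where $0<\delta<1/2$. There are $c_\delta,C_\delta$ such that, if $G\ge C_\delta$, then $\Gamma(v)\ge c_\delta G$ for some $v\in[1,C_\delta]$.*

**Proof.** All constants in this proof depend only on $\delta$. Assume $G\ge1$. Put $v_0=1/\delta-1$, for which $\theta=\delta$.

*Step 1: an approximate common eigenvector.* Suppose that $|x|\le1$, $\mu\in[\delta,1-\delta]$, and $|(A-\mu I)x|\le R$ for all $S$ in a finite set $\mathcal T\subset\mathcal S$. We claim that
$$\Gamma(v_0)\ge c_2W(\mathcal Tx)-C_2RG.\tag{4.17}$$
Let $Y=\{(A^2-\mu^2I)x:S\in\mathcal T\}$ and $\mathcal J=\{(A+\mu I)^{-1}:S\in\mathcal T\}$. The set $Y$ lies within distance $2R$ of the origin. Writing $A+\mu I=2\delta(I+V)$ and using Proposition 1(c) gives $G(\mathcal J)\le CG$. Since $(A-\mu I)x\in\mathcal JY$, Proposition 1(b) gives
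$$W(\mathcal Tx)\le C[W(Y)+RG].\tag{4.18}$$
The family $\mathcal K=(1-\delta)^{-1/2}(I-\delta\mathcal J)$ satisfies $G(\mathcal K)\le CG$ and
$$\rho(\mathcal K)\le(1-\delta)^{-1/2}\Big[1-\frac\delta{2(1-\delta)}\Big]<1.$$
The strict inequality holds because the square of the bracket equals $1-\delta-\delta^2/(1-\delta)+\delta^2/[4(1-\delta)^2]$.

Take $T\subset Y$ from Proposition 7 and restrict $\mathcal T$ to the corresponding matrices. Then $\{A^2x\}$ is a translate of $T$. Moreover,
$$(A^2-\delta A)x=(\mu^2-\delta\mu)x+[I-\delta(A+\mu I)^{-1}](A^2-\mu^2I)x,$$
so $\{(A^2-\delta A)x\}$ lies in a translate of $\sqrt{1-\delta}\,\mathcal KT$. As $(1+v_0)(1-\delta)=v_0$, we obtain $\Gamma(v_0)\ge\sqrt{v_0}\,[W(T)-W(\mathcal KT)]$. Now (4.14) and (4.18) give (4.17).

*Step 2: reduction to Step 1.* Fix an integer $N$ with $3C_2N^{-1/2}\le c_2/8$. Choose continuous functions $\phi_1,\dots,\phi_N\ge0$ on $[\delta,1-\delta]$ that sum to 1, with $\phi_l$ supported within $1/N$ of a point $\mu_l$ of that interval. By uniform polynomial approximation, there are an integer $k$ and $\epsilon\in(0,1)$ such that, for $|x|\le1$ and symmetric $A,A_0$ with eigenvalues in the interval,
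$$\max_{i\le k}|(A^i-A_0^i)x|\le2k\epsilon\quad\Longrightarrow\quad\max_l|\phi_l(A)x-\phi_l(A_0)x|\le N^{-2}.\tag{4.19}$$
If $H(\epsilon)>G^2/(32k)$, Proposition 6 gives the result once $G$ is large. Assume, then, that $H(\epsilon)\le G^2/(32k)$.

Choose $|x|\le1$ and a finite subfamily whose orbit at $x$ has width at least $G/2$. For each $u$ in the unit ball, fix an $\epsilon$-net of $\{Au:S\in\mathcal S\}$ consisting of at most $e^{H(\epsilon)}$ points of that set. Assign to each $A$ a sequence $u_0=x,u_1,\dots,u_k$, where $u_{i+1}$ is a point of the net for $u_i$ that is nearest to $Au_i$. Then $|A^ix-u_i|\le i\epsilon$, and there are at most $e^{kH(\epsilon)}$ sequences. By (4.1), the members sharing some one sequence form a subfamily $\mathcal T$ with
$$W(\mathcal Tx)\ge G/2-\sqrt{2kH(\epsilon)}\ge G/4.$$

Fix $S_0\in\mathcal T$ and put $x_l=\phi_l(A_0)x$. Then $\sum x_l=x$ and $\sum|x_l|^2\le1$. By (4.19), for every $S\in\mathcal T$,
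$$|(A-\mu_lI)x_l|\le N^{-1}|\phi_l(A)x|+N^{-2}\le N^{-1}|x_l|+2N^{-2}=:R_l.$$
We have $\sum R_l\le3N^{-1/2}$ and $\sum W(\mathcal Tx_l)\ge W(\mathcal Tx)\ge G/4$. Applying (4.17) to each $x_l$ and summing gives $N\Gamma(v_0)\ge c_2G/8$. □

**Proof of Theorem 4.** The upper bound follows from Theorems 1(b) and 2 with $B=1$ and $\hat\sigma^2=\sigma^2$.

For the lower bound, take $v$ from Proposition 8 and put $b=\sqrt a-2\sqrt v$. If the constant $C_\delta$ in the theorem is large enough, then $\sqrt a/2\le b\le\sqrt a$ and $\sqrt{6v\log p}\le\Gamma(v)/2$. Since $\chi(v)=0$, Proposition 4 gives
$$\mathcal R(a)\ge c_3\sqrt a\,\frac G{\sqrt p}-C_3\frac G{\sqrt p}-C_3\frac ap,$$
where $c_3,C_3$ depend only on $\delta$. Because $a\le p$, we have $a/p\le\sqrt{a/p}$. Enlarging $C_\delta$ makes both $a$ and $G$ so large that each negative term is at most a quarter of the first term in absolute value. Restoring $\sigma$ gives (2.8). □

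## References

Andoni, A., Razenshteyn, I., 2015. Optimal data-dependent hashing for approximate near neighbors. In: Proc. 47th ACM Symposium on Theory of Computing, pp. 793–801.

Bellec, P.C., 2018. Optimal bounds for aggregation of affine estimators. Ann. Statist. 46, 30–59.

Bellec, P.C., Yang, D., 2020. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. In: Proc. 37th International Conference on Machine Learning. arXiv:1905.12517.

Beran, R., 2007. Adaptation over parametric families of symmetric linear estimators. J. Statist. Plann. Inference 137, 684–696.

Beran, R., Dümbgen, L., 1998. Modulation of estimators and confidence sets. Ann. Statist. 26, 1826–1856.

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press, Oxford.

Cauchois, M., Ali, A., Duchi, J., 2021. A comment and erratum on "Excess optimism: how biased is the apparent error of an estimator tuned by SURE?" arXiv:2112.14353.

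Dudley, R.M., Giné, E., Zinn, J., 1991. Uniform and universal Glivenko–Cantelli classes. J. Theoret. Probab. 4, 485–510.

Ghosh, S., Ignatiadis, N., Koehler, F., Lee, A., 2025. Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.

Gross, L., 1975. Logarithmic Sobolev inequalities. Amer. J. Math. 97, 1061–1083.

Guo, D., Shamai, S., Verdú, S., 2005. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inform. Theory 51, 1261–1282.

Kim, H., Huo, X., 2014. Asymptotic optimality of a multivariate version of the generalized cross validation in adaptive smoothing splines. Electron. J. Statist. 8, 159–183.

Kneip, A., 1994. Ordered linear smoothers. Ann. Statist. 22, 835–866.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer, Berlin.

Li, K.-C., 1987. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. Ann. Statist. 15, 958–975.

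Mallows, C.L., 1973. Some comments on $C_p$. Technometrics 15, 661–675.

Maurer, A., 2016. A chain rule for the expected suprema of Gaussian processes. Theoret. Comput. Sci. 650, 109–122. arXiv:1411.2635.

Peng, J., 2026. Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Talagrand, M., 1996. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. 6, 587–600.

Talagrand, M., 2021. Upper and Lower Bounds for Stochastic Processes, second ed. Springer, Cham.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.
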